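# Potts Models Memorize the Coalescent: Where the Blessing of Misspecification Ends

Claude

*Autonomous unpublished manuscript*

## Abstract

Phylogeny distorts evolutionary sequence data, and Weinstein, Amin, Frazer and Marks showed that fitting a misspecified model can undo part of the distortion. Their guarantee covers both site-wise independent models and Potts models, but leaves the size of the benefit open. We determine it for sequences of length $L$ evolving on a Kingman coalescent. With additive fitness and infinite data, the site-wise independent model gains order $L$ nats. The Potts model gains order $1/L$ nats, up to logarithmic factors. The reason is that pairwise marginals determine almost the entire data distribution. This holds at every fixed mutation rate and under epistasis of any order, although every site mutates infinitely often on the tree.

## 1 Introduction

Generative sequence models are used to estimate a stationary distribution $p^\infty$, whose logarithm measures fitness. They are trained on a different distribution $p_0$, which also reflects shared ancestry. Weinstein et al. [1, Prop. C.2] showed that if a log-convex model contains $p^\infty$, then its infinite-data fit $q$ satisfies

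$$\mathrm{KL}(q\|p^\infty)\le \mathrm{KL}(p_0\|p^\infty)-\mathrm{KL}(p_0\|q).$$

Failure to fit the data is thus a blessing. We ask how much of it the standard log-convex models actually receive.

A parameter count suggests that Potts models should receive a great deal. They have $O(L^2)$ parameters, whereas $p_0$ lives on exponentially many sequences and has correlations of every order. We show that, under the phylogeny simulated in [1, Scenario 2], they receive essentially none.

We first prove that any distribution with the pairwise marginals of $p_0$ is within $L^{-1+o(1)}$ of $p_0$, and that the misspecification of the Potts model has exactly this exponent (Sec. 3). We then derive the consequences for fitness estimation (Sec. 4). Proofs are in Appendix A.

## 2 Models of evolution and of data

**Evolution.** Sequences lie in $\mathcal X=(\mathbb Z/B)^L$, with $B\ge2$. They change one site at a time, according to a rate matrix $Q$ that is reversible with respect to $p^\infty\propto e^{\beta f}$. We assume

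$$\kappa^{-1}\le Q(x,x')\le\kappa\qquad\text{whenever $x,x'$ differ at exactly one site.}\tag{1}$$

The fitness function $f$ may have interactions of any order. For example, the Sella–Hirsh rates [2] are $N_{\rm eff}(1-e^{-2\Delta})/(1-e^{-2N_{\rm eff}\Delta})$, with $\Delta=f(x')-f(x)$. They satisfy Eqn. 1 when the scaled effects $N_{\rm eff}\Delta$ are bounded.

**Phylogeny.** The process runs down a Kingman coalescent [3] with infinitely many leaves, from a root drawn from $p^\infty$. Let $\hat p_N$ be the empirical distribution of $N$ leaves. Its limit is the data distribution $p_0=\hat p_\infty$.

**Fitted models.** Let $q_1$ be the distribution of largest entropy $H$ with the single-site marginals of $p_0$. Let $q_2$ be the one with its pairwise marginals. These are the infinite-data maximum likelihood fits over the closures of the site-wise independent (SWI) and Potts models, and $\mathrm{KL}(p_0\|q_k)=H(q_k)-H(p_0)$ [4]. Define the *blessing*

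$$b_k=\mathrm{KL}(p_0\|p^\infty)-\mathrm{KL}(q_k\|p^\infty).$$

If $p^\infty$ belongs to model $k$, then $\log p^\infty$ has the same mean under $p_0$ and $q_k$, so

$$b_k=\mathrm{KL}(p_0\|q_k).\tag{2}$$

Throughout, $B$ and $\kappa$ are fixed and $\lambda=\log L$. "With high probability" (w.h.p.) means with probability tending to one as $L\to\infty$, uniformly in $Q$. We write $\mathcal W$ for the Wasserstein distance under the unnormalized Hamming metric, so $\mathcal W\ge\mathrm{TV}$.

## 3 Memorization

Our main result covers all sample sizes, as well as reweighted or thinned data.

**Theorem 3.1** (Pairwise marginals determine the data). *Let $N=N(L)\in\{1,2,\dots,\infty\}$. W.h.p., the following holds for every $R\ge1$ and every distribution $p\le R\,\hat p_N$. Any distribution $q$ with the same pairwise marginals as $p$ satisfies*

$$\mathcal W(p,q)+|H(q)-H(p)|\le R\,\frac{\lambda^{49}}{L}.$$

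*If $N\le L/\lambda^{36}$, then in fact $q=p$.*

The idea is that a few sites happen to mutate only once near the root, and so act as noisy labels for large clades. Each label has false positives, but different labels have different ones. Pairwise marginals force this structure on $q$ too. Averaging over labels then fixes the marginals *within* each clade. Inside a clade recurrent mutation is rare, and the rest of the distribution can be read off.

The exponent of $L$ cannot be improved.

**Theorem 3.2** (Misspecification of the Potts model). *W.h.p.,*

$$\frac1{L\lambda^{12}}\le \mathrm{KL}(p_0\|q_2)\le\frac{\lambda^{49}}{L}.$$

The lower bound comes from a birthday coincidence. Two families, each of frequency about $1/L$, acquire the same two substitutions. The substitutions are nested in one family and mutually exclusive in the other, and a single coupling cannot describe both.

## 4 The size of the blessing

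**Theorem 4.1.**

1. *For every $f$, w.h.p. $|b_2|\le\lambda^{50}/L$, while $\mathrm{KL}(p_0\|p^\infty)\ge c_\kappa L$ for a constant $c_\kappa>0$.*
2. *If $f$ has at most pairwise interactions, then w.h.p. $b_2\ge 1/(L\lambda^{12})$.*
3. *If $f$ is additive, then for each $\epsilon>0$ there is $c>0$ such that $cL\le b_1\le L\log B$ with probability at least $1-\epsilon-o(1)$.*

With additive fitness, both models contain $p^\infty$, both are log-convex, and both are misspecified for $p_0$. Their blessings nevertheless differ by a factor $L^{2-o(1)}$.

Memorization also affects predicted mutation effects. Reversibility and Eqn. 1 give $|\log p^\infty(x')/p^\infty(x)|\le2\log\kappa$ for every single mutation. The Potts fit instead predicts that almost every mutation is severely deleterious.

**Corollary 4.2.** *Let $X\sim p_0$. W.h.p., all but at most $B\lambda^{12}$ of the $(B-1)L$ single mutants $x'$ of $X$ satisfy $\log\big(q_2(x')/q_2(X)\big)\le-\lambda^2/2$.*

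## 5 Related work

**Recovery from pairwise marginals.** When each site mutates at most once, the sequences form a perfect phylogeny, and their frequencies can be read from pairwise data [5, 6]. We use that argument as Fact 2 below, together with the related four-gamete test [7]. Its hypothesis fails at every site in our model.

For general binary sequences, Laurent and Poljak [8] and Kueng and Tropp [9] obtain uniqueness from Schur independence, which allows at most about $\sqrt{2L}$ sequences. Odlyzko's theorem on spans of random sign vectors [10] gives uniqueness for almost $L$ independent uniform sequences. These arguments need a rank-deficient second moment matrix. Theorem 3.1 has no rank condition and allows $N=\infty$. Our clade labels resemble anchor words in topic models [11], except that no label is exclusive to its clade.

**Potts models and phylogeny.** Shared ancestry is known to produce spurious couplings and large covariance eigenvalues [12, 13, 14]. Potts models have also been observed to reproduce higher-order statistics of protein families [15]. Roudi et al. [16] showed that pairwise fits can succeed for uninformative reasons in small systems. Theorem 3.1 gives a mechanism for such success in large ones. We know of no earlier determination of the misspecification of a Potts model on coalescent data.

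## 6 Discussion

On a Kingman coalescent, an excellent Potts fit is no evidence that fitness is pairwise, since the fit is excellent for every landscape. Larger exponential families cannot restore the blessing, because their fits also match pairwise marginals. A substantial gain must come from another source, such as regularization or very uneven reweighting.

Our results have three limitations. They are asymptotic, and the proofs require far larger $L$ than real proteins have. They use the slow growth of the total branch length of the Kingman tree, and need not hold for more star-like phylogenies. Finally, they do not control the ranking of mutants that all receive tiny probability, so they do not determine Spearman correlations.

## A Proofs

All inequalities are for sufficiently large $L$. Trees have their root at the top.

### A.1 The tree

We use the standard Yule representation of the coalescent. Start with two lineages, let each split at rate one, and let $n(s)$ be their number at *time* $s$. Give each lineage the *length* element $2\,ds/(n(s)-1)$. The period with $n$ lineages then has exponential length with rate $\binom n2$.

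The *mass* of a clade is the limiting fraction of lineages that belong to it. Leaves sampled independently from this mass measure have Kingman's genealogy [3], and $p_0$ is the distribution of the sequence at one such leaf.

The total length before time $s$ is at most $4s$. Since $e^{-s}n(s)$ has a positive finite limit, there is an a.s. finite $K\ge1$ with

$$e^s/K\le n(s)-1<n(s)\le Ke^s\qquad\text{for all }s.\tag{3}$$

Set

$$s_0=\sqrt\lambda,\quad J=e^{s_0},\quad s_1=6s_0,\quad s_2=\lambda-5\log\lambda,\quad s_*=\lambda^2,\quad\Lambda=\lambda^{11}/L.$$

Note that $J=L^{o(1)}$ grows faster than every power of $\lambda$.

A *tip* is a lineage at time $s_*$. A *block* is the subtree, between times $s_0$ and $s_*$, of one of the $j=n(s_0)$ lineages at time $s_0$. An edge of a block is *long* if its length is at least $\lambda^3/L$. Deleting the interiors of the long edges breaks the blocks into connected *cells*. The mass of a cell is the total mass of its tips, possibly zero. There are at most $L$ long edges, and so at most $2L$ cells.

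**Lemma A.1.** *W.h.p.:*

- **(T1)** *$J/\lambda\le j\le\lambda J$, and for all $s$, every line of descent has length at most $2\lambda e^{-s}$ after time $s$.*
- **(T2)** *Every block has length at most $8\lambda^4/J$.*
- **(T3)** *No split occurs during $[s_0-J^{-2},s_0]$. The segment above a block during this interval, its* stem*, has length at least $J^{-4}$.*
- **(T4)** *Every cell has length and mass at most $\Lambda$.*

*Proof.* W.h.p. $K\le\lambda$, which gives (T1). The expected number of splits in the interval of (T3) is at most $2/J$, and Eqn. 3 gives the stem length.

For a lineage at time $s$, let $n_t$ count its descendants at time $s+t$. The martingale $e^{-t}n_t$ is closed by an $\mathrm{Exp}(1)$ variable. Doob's inequality for $\exp(e^{-t}n_t/2)$ gives $P(\sup_te^{-t}n_t>4\lambda)\le2L^{-2}$. Take a union bound over the lineages at $s\in\{s_0,s_2\}$, whose expected number is $O(L)$. By Eqn. 3, each has mass at most $4\lambda^2e^{-s}$, and its subtree up to time $s_*$ has length at most $8\lambda^4e^{-s}$. This gives (T2).

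Call an edge *brief* if it lasts for time less than $1/100$. By Eqn. 3, an edge that starts by $s_2$ and is not brief has length at least a constant times $\lambda^4/L$, so it is long. The cluster of brief edges descending from a given edge is a subcritical Galton–Watson tree, whose size has an exponential tail. In expectation, $O(L)$ edges start by $s_2$. So w.h.p. every cell contains $O(\lambda)$ edges starting by $s_2$, each of length below $\lambda^3/L$. The rest of the cell lies in the subtrees of $O(\lambda)$ lineages at time $s_2$. Its length and mass are therefore $O(\lambda^{10}/L)$. □

### A.2 The mutations

For each site, place independent Poisson *marks* on the tree at rate $\rho=(B-1)\kappa$ per unit length. A mark carries a uniform nonzero shift in $\mathbb Z/B$ and a uniform $U\in[0,1]$. It proposes shifting the letter at its site, taking $x$ to $x'$, and is accepted if $U\le Q(x,x')/\kappa$. This generates the process with rates $Q$.

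A mark with $U\le\kappa^{-2}$ is *sure*: it is accepted on every background. Sure marks have rate $\rho_0=\rho/\kappa^2$. The law of the marks does not depend on $Q$, which is why epistasis plays no role. Unless stated otherwise, we count only marks before $s_*$.

Let $V(l)$ be the set of blocks containing a mark of site $l$.

- A *label* of block $u$ is a site that has no mark in $u$, and whose only mark before $s_1$ is a sure mark on the stem of $u$. Tips below its other marks are its *strays*.
- A *tag* of a long edge $e$ in block $u$ is a site whose only mark in $u$ is a sure mark on $e$.

**Lemma A.2.** *Given a tree satisfying Lemma A.1, w.h.p.:*

- **(M1)** *Every site has at most $\lambda^3$ marks, and every cell contains at most $\lambda^{12}$ marks.*
- **(M2)** *Each block $u$ has a set $Y_u$ of $4j$ labels such that (a) no tip is a stray of two labels in $\bigcup_uY_u$, and (b) for every set $V$ of at most $2\lambda^3$ blocks, at least $2j$ labels $y\in Y_u$ have $V(y)\cap V=\emptyset$.*
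- **(M3)** *For every long edge $e$ in a block $u$, and all sites $l,l'$, there is a tag $g\notin\{l,l'\}$ of $e$ with $V(g)\cap(V(l)\cup V(l'))\subseteq\{u\}$.*

*Proof.* The counts in (M1) are Poisson with means at most $4\rho\lambda^2$ and $\rho\lambda^{11}$, so a union bound applies.

Each site is, independently, a label of $u$ with probability at least $\rho_0J^{-4}e^{-\rho(24s_0+1)}=L^{-o(1)}$. So w.h.p. every block has $4j$ labels, and we choose those with the lowest indices. Condition on which sites label which blocks. The remaining marks of the chosen labels are independent Poisson processes, after time $s_1$ and outside their own blocks.

Two labels share a stray only if they have marks on a common line of descent after $s_1$. By (T1), this has probability at most $2(4\rho\lambda^2)(2\rho\lambda J^{-6})$. There are at most $16\lambda^4J^4$ pairs of chosen labels, which proves (a).

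By (T2), for blocks $u,w$ the number of $y\in Y_u$ with $w\in V(y)$ is dominated by a binomial variable of mean $O(\lambda^5)$. W.h.p. it is at most $\lambda^6$ for all $u,w$. Since $2\lambda^9\le2j$, (b) follows.

For (M3), condition on the marks of $l$ and $l'$, with at most $\lambda^3$ each. Every other site qualifies independently with probability at least

$$\rho_0\frac{\lambda^3}{L}\exp\Big(-\rho(2\lambda^3+1)\frac{8\lambda^4}{J}\Big)\ge\frac{\rho_0\lambda^3}{2L}.$$

A union bound over at most $L^3$ triples $(e,l,l')$ completes the proof. □

Let $\mathcal S$ be the set of tip sequences, so $|\mathcal S|\le L\lambda^3+1$. The *cube* $\mathcal X_C$ of a cell $C$ consists of the sequences that agree with the sequence at the top of $C$ at every site with no mark in $C$. It contains the sequences of all tips of $C$, and has at most $\lambda^{12}$ free sites. Moreover,

$$\text{cubes of different cells are at Hamming distance at least }2.\tag{4}$$

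Indeed, two cells in the same block differ at all tags of a long edge separating them, and (M3) provides at least two tags. Cells in blocks $u\ne w$ differ at all $y\in Y_u$ with $w\notin V(y)$.

Call a cell $C$ *bad* if some site has two marks in $C$, or if two distinct sites marked in $C$ are also both marked in one other cell. Otherwise it is *good*. Write $|C|$ for its length. Since $\sum_{C'}|C'|^2\le4\lambda^2\Lambda$,

$$P(C\text{ is bad}\mid\text{tree})\le L(\rho\Lambda)^2+L^2(\rho\Lambda)^2\sum_{C'}(\rho|C'|)^2=O(\lambda^{35}/L).\tag{5}$$

### A.3 Proof of Theorem 3.1

We begin with a deterministic statement.

**Proposition A.3.** *Assume the conclusions of Lemmas A.1 and A.2. Let $p$ be any distribution on $\mathcal S$. Let $q$ be any distribution on $\mathcal X$ whose pairwise marginals differ entrywise from those of $p$ by at most $\eta\ge0$. Then there is a distribution $\tilde q$ such that:*

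- *$\mathrm{TV}(q,\tilde q)\le L^{O(1)}\eta$;*
- *$\tilde q(\mathcal X_C)=p(\mathcal X_C)$ for every cell $C$;*
- *$\tilde q=p$ on the cube of every good cell.*

*Proof.* Outline: we identify the blocks under $q$, and then their single-site marginals. We next refine blocks into cells. Finally, we apply the perfect phylogeny argument in each good cell.

Put $\nu=q-p$. We write $\approx$ and $\lesssim$ for relations that hold up to an additive error $L^{O(1)}\eta$, and call an event *negligible* if its $q$-probability is $\approx0$. The argument has a fixed number of stages, each summing polynomially many errors, so the exponent stays bounded.

Call a family of polynomially many disjoint events $E_i$ covering $\mathcal S$ *resolved* if $\nu(E_i,x_l=a)\approx0$ for all $i,l,a$. The complement of their union is then negligible. We use two elementary facts.

**Fact 1.** *Let $(E_i)$ be resolved. Suppose that for each $i\ne i_0$, one of the sites $l,l'$ is constant on $E_i\cap\mathcal S$. Then $\nu(E_{i_0},x_l=a,x_{l'}=a')\approx0$.*

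If $x_l=c$ on $E_i\cap\mathcal S$, then $E_i\cap\{x_l\ne c\}$ is negligible. Hence $\nu(E_i,x_l=a,x_{l'}=a')\approx\mathbf 1_{a=c}\,\nu(E_i,x_{l'}=a')\approx0$. Subtract these terms from $\nu(x_l=a,x_{l'}=a')\approx0$.

**Fact 2.** *Let events $D_e\subseteq E$ be indexed by the nodes of a forest of polynomial size. Suppose that on $\mathcal S$, descendants give subsets and incomparable nodes give disjoint sets. Suppose also that $\nu(D_e\cap D_{e'})\approx0$ for all $e,e'$, including $e=e'$. Then for $x\in E$ outside a negligible set disjoint from $\mathcal S$, the set $\{e:x\in D_e\}$ is empty or is the ancestral line of one node. The indicator that it is the line of $e$ equals*

$$\mathbf 1_{D_e}-\sum_{e'\text{ child of }e}\mathbf 1_{D_{e'}}.\tag{6}$$

*The empty case has the same formula, with $E$ in place of $D_e$ and the roots as children.*

A violation of disjointness or inclusion has probability $q(D_e\cap D_{e'})$ or $q(D_{e'})-q(D_e\cap D_{e'})$. Each is $\approx$ its value under $p$, which is zero. Where no violation occurs, the conclusion is immediate.

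**Step 1: Blocks.** For $y\in Y_u$, let $I_y$ be the event that $x_y$ differs from the root letter. It holds at all tips of $u$, and elsewhere only at strays of $y$. Write $p(u)$ for the $p$-probability of the tip sequences of $u$. By (M2a):

- (i) For distinct $y,y'\in Y_u$, the event $I_y\cap I_{y'}$ holds exactly at the tips of $u$. Hence $q(I_y\cap I_{y'})\approx p(u)$.
- (ii) Let $y\in Y_u$ and $z\in Y_w$, with $w\ne u$ and $u\notin V(z)$. Then $I_y\cap I_z$ holds exactly at those tips of $w$ where $I_y$ holds. If also $w\notin V(y)$, it holds at no tip and is negligible.

Call distinct $y,y'\in Y_u$ a *key* for $u$ if $V(y)\cap V(y')=\emptyset$, and call $I_y\cap I_{y'}$ its event. By (M2b), every $y\in Y_u$ belongs to a key. Given keys for $u\ne w$, the first contains a $y$ with $w\notin V(y)$, and the second a $z$ with $u\notin V(z)$. By (ii), their events have negligible intersection.

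Fix one key per block, and remove all overlaps from their events to obtain disjoint events $E_u$. Then $E_u$ holds exactly at the tips of $u$, and $q(E_u)\approx p(u)$. Since $\sum_up(u)=1$, the $E_u$ cover all but a negligible set.

The event of any other key for $u$ has probability $\approx p(u)$ and meets each $E_w$, $w\ne u$, negligibly. It therefore equals $E_u$ up to a negligible set. Consequently, for $y\in Y_u$,

$$q(E_u\setminus I_y)\approx0,\qquad q(E_w\cap I_y)\approx0\quad\text{for }w\notin V(y)\cup\{u\}.\tag{7}$$

The second relation follows from the first and (ii), on choosing $z\in Y_w$ with $u\notin V(z)$.

For $w\in V(y)$, choose $z\in Y_w$ with $V(z)$ disjoint from $V(y)\cup\{u\}$. By Eqn. 7, the events $I_y\cap I_z$ and $I_y\cap E_w$ differ by a negligible set. By (ii), they agree on $\mathcal S$. The first involves only two sites, so

$$\nu(I_y\cap E_w)\approx0.\tag{8}$$

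Finally, (i) and Eqn. 7 show that

$$\text{the events }I_y\setminus E_u,\ y\in Y_u,\text{ have negligible pairwise intersections.}\tag{9}$$

**Step 2: The blocks are resolved.** Fix a site $l$. For $w\notin V(l)$, all tips of $w$ have the same letter $c_w$ at $l$. Define the mismatch event

$$M=\bigcup_{w\notin V(l)}E_w\cap\{x_l\ne c_w\},$$

so that $p(M)=0$. Fix a block $u$ and a letter $a$, and take $y\in Y_u$ with $V(y)\cap V(l)=\emptyset$. By Eqn. 7,

$$0\approx\nu(I_y,x_l=a)\approx\nu(E_u,x_l=a)+\sum_{w\in V(y)}\nu(I_y\cap E_w,\,x_l=a).$$

If $a\ne c_w$, the $w$-th summand lies between $0$ and $q(I_y\cap E_w\cap M)$. If $a=c_w$, it is $\approx-q(I_y\cap E_w\cap M)$ by Eqn. 8. Therefore

$$|\nu(E_u,x_l=a)|\lesssim q\big((I_y\setminus E_u)\cap M\big).$$

By (M2b), at least $2j$ choices of $y$ are available. Averaging over them and using Eqn. 9 gives

$$|\nu(E_u,x_l=a)|\lesssim\frac{q(M)}{2j}.\tag{10}$$

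There are only $j$ blocks, so

$$q(M)\approx-\sum_{w\notin V(l)}\nu(E_w,x_l=c_w)\lesssim\frac{q(M)}2.$$

Thus $q(M)\approx0$, and Eqn. 10 shows that $(E_u)$ is resolved.

**Step 3: The cells are resolved.** For a long edge $e$ in $u$ and a tag $g$ of $e$, let $D_{e,g}$ be the part of $E_u$ where $x_g$ differs from its letter at the top of $u$. This event holds exactly at the tips below $e$. Fix one tag $g(e)$, and put $D_e=D_{e,g(e)}$.

Given a site $l$, choose $g$ by (M3) for the sites $l$ and $g(e)$. Fact 1 for $(g,g(e))$ shows that $D_{e,g}$ and $D_e$ differ by a negligible set. Fact 1 for $(g,l)$ then gives

$$\nu(D_e,x_l=a)\approx0.\tag{11}$$

Taking $l=g(e')$ gives $\nu(D_e\cap D_{e'})\approx0$ for all long edges $e,e'$ in $u$. So Fact 2 applies to the forest of these edges.

For a cell $C$ in $u$, let $E_C$ consist of the $x\in E_u$ that lie in $D_e$ for exactly the long edges $e$ above $C$. These events are disjoint, and $E_C$ holds exactly at the tips of $C$. By Step 2 and Eqns. 6 and 11, the family $(E_C)$ is resolved. In particular, $E_C\setminus\mathcal X_C$ is negligible.

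**Step 4: Good cells.** Let $C$ be good. Fact 1 applies to $E_C$ and any two sites marked in $C$. Each such site has just one mark in $C$. So, outside a negligible subset of $E_C$, it carries either its letter at the top of $C$ or, if its mark was accepted, the letter produced by that mark.

For an accepted mark $\mu$ in $C$, let $D_\mu$ be the part of $E_C$ carrying the letter it produced. Apply Fact 2 to the forest of accepted marks in $C$. Outside a negligible set, every sequence in $E_C$ is the top sequence or the sequence just below an accepted mark. Eqn. 6 shows that each of these has the same probability under $q$ as under $p$, up to $\approx$.

Define $\tilde q=p$ on good cubes. On a bad cube, rescale the restriction of $q$ to $E_C\cap\mathcal X_C$ to have mass $p(\mathcal X_C)$, using $p$ if that restriction vanishes. Then $\tilde q$ has the required properties. □

**Proof of Theorem 3.1.** Condition on a tree satisfying Lemma A.1. A random leaf has a mark after $s_*$ with probability at most $2\rho L\lambda e^{-\lambda^2}$. By Eqn. 5, it descends from a tip of a bad cell with probability $O(\lambda^{35}/L)$. Put $\eta_0=e^{-2\lambda^2/3}$. By Markov's inequality, w.h.p. the fraction of sampled leaves with a mark after $s_*$ is at most $\eta_0$, and

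$$\hat p_N(\mathcal X\setminus\mathcal S)\le\eta_0,\qquad\hat p_N(\text{bad cubes})\le\lambda^{36}/L.\tag{12}$$

We may assume $R\le L^3$, since otherwise the bound is trivial. Let $p^*$ be $p$ conditioned on $\mathcal S$, so $\mathrm{TV}(p,p^*)\le R\eta_0$. Apply Proposition A.3 to $p^*$ and $q$.

The distributions $p^*$ and $\tilde q$ give the same mass to every cube and differ only within bad cubes. These have total mass at most $2R\lambda^{36}/L$ and at most $\lambda^{12}$ free sites each. Hence

$$\mathcal W(p^*,\tilde q)+|H(p^*)-H(\tilde q)|\le2(1+\log B)R\lambda^{48}/L.$$

A perturbation of total variation $\delta$ changes $\mathcal W$ by at most $L\delta$, and entropy by $O(L\delta+\delta\log(1/\delta))$. Replacing $(p^*,\tilde q)$ by $(p,q)$ therefore costs $o(1/L)$.

If $N\le L/\lambda^{36}$, then w.h.p. no sampled leaf has a late mark or descends from a tip of a bad cell. Proposition A.3 with $\eta=0$ gives $q=p$. □

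### A.4 Proof of Theorem 3.2

The upper bound is Theorem 3.1 with $p=p_0$ and $q=q_2$. For the lower bound, we find many small families with many mutant offspring, then two families with matching substitutions, and finally a Potts identity that these violate.

**Step 1: Productive lineages.** Fix $\epsilon>0$ and a constant $K_0$ with $P(K>K_0)<\epsilon$. On each lineage at time $\lambda+t$, $t\ge0$, place Poisson *outer points* at rate $2\rho K_0e^{-t}$ per unit time. Declare each one *inner* with probability $(\kappa K_0)^{-2}$, and give inner points independent uniform sites and shifts.

On $\{K\le K_0\}$, Eqn. 3 lets us realize the marks so that every mark after time $\lambda$ is an outer point and every inner point is a sure mark. We analyze the points without conditioning on $K$, and intersect with $\{K\le K_0\}$ afterwards. Given the history up to time $\lambda$, the subtrees with their points are i.i.d., and apart from the sites their law does not depend on $L$.

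Cut these subtrees at outer points into *clones*. The *size* of a clone is the limit of $e^{-t}$ times its number of lineages at time $\lambda+t$. Its mass is its limiting fraction of all lineages: given the past, the mass below its current lineages has that fraction as its mean, and variance at most $1/n$. So on $\{K\le K_0\}$, a clone of size at least $\delta$ carries a single sequence and has mass at least $\delta/(K_0L)$.

A clone started at $t_0$ is a birth–death process with birth rate one and integrated death rate at most $2\rho K_0$. Its count times $e^{-(t-t_0)}$ is a supermartingale with mean at least $e^{-2\rho K_0}$ and second moment at most $2$. Its size is therefore positive with probability at least $\gamma=e^{-4\rho K_0}/2$.

A clone of positive size receives inner points at a rate with a positive limit, so it has infinitely many children through inner points. Given the parent clone, these children are independent. Hence infinitely many of them have positive size.

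Fix an integer $m$. Call a lineage at time $\lambda$ *productive* if its top clone $F$ has an inner child $F'$, and each of $F,F'$ has $m$ further inner children, with all these clones having size at least $\delta$ and starting before $t=1/\delta$. For $\delta=\delta(m,K_0)$ small enough, this has probability at least $\gamma/2$. When $n(\lambda)\ge L/K_0$, there are thus w.h.p. at least $\gamma L/(4K_0)$ productive lineages.

**Step 2: Matching substitutions.** Reveal the site and shift of each transition $F\to F'$. These sites are i.i.d. uniform. By the bounded differences inequality, w.h.p. at least $c_1L$ sites are each used by $B^3$ or more productive lineages, where $c_1>0$ does not depend on $m$.

At such a site $l$, some $B+1$ of these lineages have the same old letter and the same new letter. Among any $B+1$ sequences, some two agree at each site, so some two agree on at least $L/B^2$ sites. We obtain $c_1L$ disjoint pairs $(v,\bar v)$ with the same first substitution, whose top sequences agree on at least $L/B^2$ sites.

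For each pair, reveal the sites and shifts of the $m$ further children of $F'_v$ and of $F_{\bar v}$. The pair *succeeds* if a child of each has the same shift at the same site $l'\ne l$, and the top sequences agree at $l'$. By Bonferroni's inequality, this has probability at least $c_2m^2/L$ with $c_2=c_2(B)>0$, independently across pairs. So, with probability at least $1-\epsilon-e^{-c_1c_2m^2}-o(1)$, we have $K\le K_0$ and some pair succeeds.

For that pair, let $x^{00}$ be the top sequence of $v$. Let $x^{10},x^{01},x^{11}$ result from applying the first, the second, or both substitutions. Define $\bar x^{00},\dots,\bar x^{11}$ likewise for $\bar v$. The sequences

$$x^{00},\ x^{10},\ x^{11},\qquad\bar x^{00},\ \bar x^{10},\ \bar x^{01}$$

are carried by clones of size at least $\delta$. They lie in $\mathcal S$, and each has $p_0$-probability at least $a=\delta/(K_0L)$.

**Step 3: The remaining corners are absent.** By Eqn. 4, the tips of the first three clones lie in one cell $C$. Since $C$ is connected, it contains the two marks that separate them. The other three clones likewise give a cell $\bar C$.

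If $x^{01}\in\mathcal S$, then by Eqn. 4 it is the sequence of a tip of $C$. Two marks cut $C$ into only three parts, so $C$ must then contain a third mark of $l$ or $l'$. The same holds for $\bar x^{11}$ and $\bar C$.

Thus, if either sequence is in $\mathcal S$, then two sites have either four marks in one cell, or three marks in one cell and two in another. Given the tree, the expected number of such configurations is

$$O\Big(L^2\sum_C|C|^4+L^2\sum_C|C|^3\sum_{\bar C}|\bar C|^2\Big)=O(L^2\Lambda^3\lambda^4)=o(1).$$

By (T4) and the bound on late marks preceding Eqn. 12, we may therefore assume

$$p_0(x^{01}),\ p_0(\bar x^{11})\le\eta_0,\qquad p_0(x^{10}),\ p_0(\bar x^{00})\le2\Lambda.$$

**Step 4: A Potts identity.** In a Potts model, the interaction between two substitutions does not depend on the background. Hence every Potts distribution, and by continuity $q=q_2$, satisfies

$$q(x^{00})\,q(x^{11})\,q(\bar x^{10})\,q(\bar x^{01})=q(x^{10})\,q(\bar x^{00})\,q(x^{01})\,q(\bar x^{11}).$$

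Let $d=\mathrm{KL}(p_0\|q_2)$, and recall that $d\ge\sum_x(\sqrt{p_0(x)}-\sqrt{q_2(x)})^2$. If $d\ge a/4$, we are done. Otherwise each factor on the left is at least $a/4$. Using $q_2\le2p_0+2d$ on the right gives

$$(a/4)^4\le(5\Lambda)^2(2\eta_0+2d)^2.$$

So $d\ge a^2/(160\Lambda)-\eta_0\ge1/(L\lambda^{12})$. Since $\epsilon$ can be taken arbitrarily small, and then $m$ arbitrarily large, this holds w.h.p. □

### A.5 Proofs of Theorem 4.1 and Corollary 4.2

**Proof of Theorem 4.1.** The function $\log p^\infty$ is $(2\log\kappa)$-Lipschitz. Therefore

$$|b_2|\le|H(q_2)-H(p_0)|+2\log\kappa\cdot\mathcal W(p_0,q_2),$$

and Theorem 3.1 bounds the right side. Eqn. 12 gives $H(p_0)\le\log|\mathcal S|+o(1)=O(\lambda)$. Under $p^\infty$, every letter has conditional probability at most $(1+\kappa^{-2})^{-1}$ given the other sites, so $p^\infty(x)\le(1+\kappa^{-2})^{-L}$. This proves part 1. Part 2 follows from Eqn. 2 and Theorem 3.2.

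For part 3, Eqn. 2 gives $b_1=\sum_lH_l-H(p_0)$, where $H_l\le\log B$ is the entropy of site $l$ under $p_0$. Condition on the tree, and let $\alpha>0$ be the smaller mass of the two root clades. Choose a time $s$, later than the first split, after which lines of descent have length at most $\alpha/(4\rho)$.

Consider the event that a given site has exactly one mark before $s$, that this mark is sure and lies on a root edge, and that all its later marks together cover mass at most $\alpha/2$. The last requirement is independent of the others and has probability at least $1/2$, by Markov's inequality. So the event has a positive probability depending only on the tree, $B$ and $\kappa$.

These events are independent across sites. On each of them, two letters have frequency at least $\alpha/2$. Hence w.h.p. $\sum_lH_l\ge c'L$, where $c'>0$ depends only on the tree, $B$ and $\kappa$. The law of the tree does not depend on $L$, so we may choose $c$ with $P(c'<2c)<\epsilon$. □

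**Proof of Corollary 4.2.** W.h.p. $X\in\mathcal S$. Also $q_2(X)\ge L^{-2}$ w.h.p., because

$$p_0\{x\in\mathcal S:q_2(x)<L^{-2}\}\le\mathrm{TV}(p_0,q_2)+|\mathcal S|L^{-2}=o(1).$$

By (M1) and Eqn. 4, all but at most $B\lambda^{12}$ single mutants $x'$ of $X$ lie in no cube. For these, Proposition A.3, applied as in the proof of Theorem 3.1, gives $q_2(x')\le L^{O(1)}\eta_0$. Thus

$$\log\frac{q_2(x')}{q_2(X)}\le-\frac23\lambda^2+O(\lambda)\le-\frac{\lambda^2}2.\qquad\square$$
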